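# The Limits of Tractable Orthogonal Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal transfer is a hierarchical SVM that penalizes the absolute inner products between each classifier and its ancestors. It is known to be convex when the comparison matrix of the penalty weights is positive semidefinite. We determine how far efficient training extends beyond this condition, for positive diagonal weights and trees in which every label has a sibling. The answer depends on the number $r$ of feature dimensions that the data do not span. For every fixed tree, weight matrix and $r$, the best approximation ratio attainable in polynomial time equals the gap of a semidefinite relaxation, unless P = NP. For $r=0$, training is NP-hard as soon as the comparison matrix has a negative eigenvalue. For $r\ge h-1$, where $h$ is the height of the tree, training is polynomial for all weights. With one dimension fewer, every constant factor is NP-hard for suitable weights. For uniform penalties on a single path, the intermediate thresholds are exactly the coherences of optimal line packings.

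## 1. Introduction

When the labels of a classification problem form a tree, the features that separate broad categories often differ from those that separate their subcategories. Zhou, Xiao & Wu (2011) turned this observation into a method called *orthogonal transfer*. It attaches a vector $\mathbf w_i$ to each node and adds penalties $K_{ij}|\mathbf w_i^T\mathbf w_j|$ to a hierarchical hinge loss. They proved that the objective is convex if the comparison matrix $\overline{\mathbf K}$, obtained by negating the off-diagonal weights, is positive semidefinite. Their representer theorem and their algorithm use the strict form of this condition.

The condition limits how strongly orthogonality can be encouraged, so one would like to remove it. Zhou et al. showed that it is necessary for convexity of the regularizer in high dimension, and later work extended the convex theory (Vervier et al., 2014; Jalali et al., 2017). However, a nonconvex problem need not be hard. Here the loss ignores directions orthogonal to the data, and it ignores a common translation of sibling classifiers. Minimizing over these directions might restore convexity.

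In this paper, we show exactly when this happens and what can be achieved when it does not. We assume that the diagonal weights are positive and that every label has a sibling. Let $r$ be the codimension of the span of the data. For each fixed tree, $\mathbf K$ and $r$, we identify a number $\gamma_r(\mathbf K)\ge1$ such that every larger approximation ratio is attainable in polynomial time and every smaller one is NP-hard. The key observation is that a nonconvex penalty benefits from extra dimensions, and that the training examples can hide such dimensions in a polytope whose long vectors are hard to find.

We then analyze $\gamma_r$. For data that span the feature space, the condition of Zhou et al. cannot be relaxed for any tree or any weight matrix, unless P = NP. For data of codimension at least $h-1$, it can be dropped altogether. In between, $r$ spare dimensions reduce the worst-case ratio by a factor of order $\sqrt r$, until that ratio reaches a constant.

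## 2. Problem Setting

Let $\mathcal Y=\{1,\dots,m\}$ be the non-root nodes of a rooted tree. Write $\mathcal A(i)$, $\mathcal D(i)$ and $\mathcal S(i)$ for the ancestors, descendants and siblings of $i$ in $\mathcal Y$. A superscript $+$ adds $i$ itself. The height is $h=\max_i|\mathcal A^+(i)|$. A *family* is the set of children of a non-leaf node, possibly the root. Throughout, every family has at least two members.

A *weight matrix* $\mathbf K$ is symmetric and nonnegative, has a positive diagonal, and has $K_{ij}=0$ unless $i\in\mathcal A^+(j)$ or $j\in\mathcal A^+(i)$. In complexity statements all inputs are rational. For $\mathbf W=[\mathbf w_1,\dots,\mathbf w_m]$ with any number of rows, let
$$\Omega(\mathbf W)=\frac12\sum_{i,j}K_{ij}|\mathbf w_i^T\mathbf w_j|.$$
Given examples $(\mathbf x_k,y_k)\in\mathbb R^n\times\mathcal Y$ and $C>0$, the training problem is
$$\underset{\mathbf W\in\mathbb R^{n\times m}}{\text{minimize}}\quad J(\mathbf W)=\Omega(\mathbf W)+H(\mathbf W),\qquad H(\mathbf W)=\frac CN\sum_{k=1}^N\xi_k,\tag{1}$$
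where
$$\xi_k=\max\Big\{0,\ \max_{i\in\mathcal A^+(y_k),\,j\in\mathcal S(i)}\big(1-(\mathbf w_i-\mathbf w_j)^T\mathbf x_k\big)\Big\}.$$
Let $J^\star$ be the optimal value. A *$c$-approximation* is a matrix $\mathbf W$ with $J(\mathbf W)\le cJ^\star$. We call training *polynomial* if a $(1+\epsilon)$-approximation can be found in time polynomial in the input size and $\log(1/\epsilon)$.

Let $d$ be the dimension of the span of the $\mathbf x_k$. The instance has $r=n-d$ *spare dimensions*. In suitable orthonormal coordinates, $\mathbf W=[\mathbf U;\mathbf Z]$ consists of $d$ rows $\mathbf U$ stacked above $r$ rows $\mathbf Z$, and $H$ depends only on $\mathbf U$.

Let $\mathbf D$ be the diagonal part of $\mathbf K$, so that $\overline{\mathbf K}=2\mathbf D-\mathbf K$. We measure the strength of the penalty by
$$\rho(\mathbf K)=\lambda_{\max}\big(\mathbf D^{-1/2}(\mathbf K-\mathbf D)\mathbf D^{-1/2}\big).$$
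Thus $\overline{\mathbf K}\succeq0$ if and only if $\rho\le1$. We use one result of Zhou et al. (2011, Theorem 1): *if $\overline{\mathbf K}\succeq0$, then $\Omega$ is convex in every dimension.*

## 3. Complexity of Orthogonal Transfer

A *shift* adds a common vector to all members of a family. Write $\mathbf U'\sim\mathbf U$ if the two matrices differ by shifts, in which case they have the same loss. Define
$$F_r(\mathbf U)=\min\big\{\Omega([\mathbf U';\mathbf Z]):\ \mathbf U'\sim\mathbf U,\ \mathbf Z\in\mathbb R^{r\times m}\big\}.$$
This is nonincreasing in $r$ and constant for $r\ge m$, so we write $F_\infty=F_m$. The *gap* is
$$\gamma_r(\mathbf K)=\sup\left\{\frac{F_r(\mathbf U)}{F_\infty(\mathbf U)}:\ \mathbf U\in\mathbb R^{m\times m},\ \mathbf U\not\sim0\right\}.$$

We will need three facts.

- **(F1)** The minimum is attained and $F_r$ is continuous, because $\Omega$ is continuous and coercive.
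- **(F2)** $F_\infty$ is convex. Indeed,
$$\min_{\mathbf Z\in\mathbb R^{m\times m}}\Omega([\mathbf U;\mathbf Z])=\min\Big\{\tfrac12\textstyle\sum_{i,j}K_{ij}|G_{ij}|:\ \mathbf G\succeq\mathbf U^T\mathbf U\Big\}.\tag{2}$$
The constraint is jointly convex in $(\mathbf U,\mathbf G)$, and minimizing over shifts preserves convexity.
- **(F3)** On matrices with at least $m$ rows, $F_r$ depends only on the Gram matrix. To see this, suppose that $\mathbf U^T\mathbf U=\mathbf V^T\mathbf V$ and $\mathbf U'\sim\mathbf U$. Choose $\mathbf V'$ with the size of $\mathbf V$ and the Gram matrix of $\mathbf U'$. The sibling differences of $\mathbf V'$ and of $\mathbf V$ have the same Gram matrix, so an orthogonal transformation of $\mathbf V'$ gives $\mathbf V'\sim\mathbf V$.

**Theorem 1.** *Fix a tree, a weight matrix $\mathbf K$ and an integer $r\ge0$. Consider instances of (1) with exactly $r$ spare dimensions.*

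*(a) A $(\gamma_r(\mathbf K)+\epsilon)$-approximation can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

*(b) For every constant $1\le c<\gamma_r(\mathbf K)$, finding a $c$-approximation is NP-hard. This holds even if all labels are leaves and some $\mathbf W$ has zero loss.*

The lower bound varies only the data and $C$, so it applies to each taxonomy and each choice of weights individually. The algorithmic claims of this section are proved in Section 4, and the remaining claims in Section 6 and the appendix.

### 3.1. No Spare Dimensions

**Theorem 2.** *For every tree and weight matrix, $\gamma_0(\mathbf K)=1$ if and only if $\overline{\mathbf K}\succeq0$. Hence, if $\overline{\mathbf K}$ has a negative eigenvalue, there is a constant $c>1$ for which finding a $c$-approximation is NP-hard on data that span $\mathbb R^n$.*

The main work is to show that shifts never repair nonconvexity. The theorem also marks the limit of the representer theorem of Zhou et al.

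**Corollary 3.** *For a given tree and weight matrix, problem (1) has, for all data and all $C$, a minimizer whose columns lie in the span of the data if and only if $\overline{\mathbf K}\succeq0$.*

### 3.2. Enough Spare Dimensions

**Theorem 4.** *(a) For every tree of height $h$ and every weight matrix, $\gamma_{h-1}(\mathbf K)=1$. Training with at least $h-1$ spare dimensions is polynomial, even when the tree and $\mathbf K$ are part of the input.*

*(b) For every tree of height $h\ge2$, $\sup_{\mathbf K}\gamma_{h-2}(\mathbf K)=\infty$.*

The experiments of Zhou et al. use 47,236 features, at most 5,810 training documents and at most 31 labels. By part (a), they lie in a regime where training is polynomial for every weight matrix.

### 3.3. The Size of the Gap

**Theorem 5.** *Let $\rho\ge1$.*

*(a) If $\rho(\mathbf K)\le\rho$, then $\gamma_0(\mathbf K)\le(1+\rho)/2$, and $\gamma_r(\mathbf K)\le1+\rho\sqrt{2/r}$ for $r\ge1$.*

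*(b) Over all trees and all weight matrices with $\rho(\mathbf K)\le\rho$,*
$$\sup\gamma_0=\frac{1+\rho}2,\qquad \sup\gamma_r=\Theta\Big(1+\frac{\rho}{\sqrt{r+1}}\Big),$$
*with absolute implied constants.*

Thus, on trees of unrestricted height, a constant-factor guarantee extends to penalties of order $\sqrt r$ times the convexity limit, and no further unless P = NP.

## 4. Optimization Algorithm

> **Algorithm 1** Relax and Round
>
> 1. Choose orthonormal coordinates whose first $d$ axes span the data.
> 2. Over $\mathbf U\in\mathbb R^{d\times m}$ and symmetric $\mathbf G$, solve the semidefinite program
> $$\text{minimize}\ \ \tfrac12\textstyle\sum_{i,j}K_{ij}|G_{ij}|+H(\mathbf U)\quad\text{subject to}\ \ \begin{bmatrix}\mathbf I&\mathbf U\\ \mathbf U^T&\mathbf G\end{bmatrix}\succeq0.$$
> 3. Return $[\mathbf U';\mathbf Z]$, with $\mathbf U'\sim\mathbf U$ and $\mathbf Z\in\mathbb R^{r\times m}$ chosen as below.

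By (2), the value of the program is at most $J^\star$, and its solution satisfies $F_\infty(\mathbf U)+H(\mathbf U)\le J^\star$.

### 4.1. Rounding for a Fixed Tree

Suppose that $d\ge m$, and choose $(\mathbf U',\mathbf Z)$ attaining $F_r(\mathbf U)$. By (F3), we can work in an $m$-dimensional subspace containing the columns of $\mathbf U$. This is a semialgebraic problem of bounded degree in a fixed number of variables. Such problems can be solved in time polynomial in the input size and the number of bits of accuracy (Renegar, 1992). The output has objective value
$$F_r(\mathbf U)+H(\mathbf U)\le\gamma_r\big(F_\infty(\mathbf U)+H(\mathbf U)\big)\le\gamma_rJ^\star.$$

If $d<m$, then (1) itself has a bounded number of variables. The loss is affine on each cell of a hyperplane arrangement with polynomially many cells, and we solve the problem on every cell. This proves Theorem 1(a).

### 4.2. Rounding Along Paths

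Suppose that $r\ge h-1$. Keep $\mathbf U'=\mathbf U$, and put $\mathbf E=\mathbf G-\mathbf U^T\mathbf U+\delta\mathbf I$ with $\delta>0$. For each node $i$, order $\mathcal A^+(i)$ by depth and take the lower triangular Cholesky factor of the corresponding principal submatrix of $\mathbf E$. Let $\mathbf z_i\in\mathbb R^h$ be its last row, padded with zeros.

The Cholesky factor of a leading submatrix is the leading block of the factor. Hence $\mathbf z_i^T\mathbf z_j=E_{ij}$ whenever $j\in\mathcal A^+(i)$. Only nodes of depth $h$ use coordinate $h$, and no two of them lie on a common path from the root. Deleting that coordinate therefore changes no penalized off-diagonal inner product and increases no norm. The resulting $\mathbf Z$ has $h-1$ rows and satisfies
$$\Omega([\mathbf U;\mathbf Z])\le\tfrac12\textstyle\sum_{i,j}K_{ij}|G_{ij}|+\tfrac\delta2\operatorname{tr}\mathbf K.$$
This holds for every feasible $(\mathbf U,\mathbf G)$. Letting $\delta\to0$ gives $F_{h-1}=F_\infty$, and a small $\delta$ gives the algorithm of Theorem 4(a).

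### 4.3. Precision

If every column of $\mathbf W$ has norm at most $1/(4\max_k\|\mathbf x_k\|)$, then $H\ge C/2$. Otherwise $\Omega\ge\min_iK_{ii}/(32\max_k\|\mathbf x_k\|^2)$. So $J^\star$ is at least exponentially small in a polynomial of the input size. The inequality $J^\star\le J(0)=C$ bounds all variables, and the Lipschitz constant of $J$ on that region is at most exponential. It therefore suffices to perform each step with polynomially many bits, using the ellipsoid method in step 2.

## 5. Related Work

We are not aware of an earlier hardness result or nonconvex training guarantee for (1). The closest work, and the ideas that we borrow, are as follows.

- **Convex Gram regularizers.** Vervier et al. (2014) studied convex penalties for orthogonal columns and disjoint supports. Jalali et al. (2017) placed $\Omega$ among the variational Gram functions and gave convexity criteria, algorithms and a representer theorem; see also Burke et al. (2019). By duality, (2) is a convex function of their type. Our question is when it can replace the original nonconvex penalty, and whether any efficient method does better.
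- **Matrix completion.** Section 4.2 specializes chordal positive semidefinite completion (Grone et al., 1984; Laurent & Varvitsiotis, 2014), and then saves one coordinate at the leaves.
- **Hardness.** We start from the inapproximability of norm maximization over polytopes (Brieden, 2002), which builds on that of quadratic programming (Bellare & Rogaway, 1995). Converting a relaxation gap into matching hardness is familiar from Raghavendra (2008), who assumes the Unique Games Conjecture. Our reduction is different and gives NP-hardness.
- **Packings and sign patterns.** Optimal line packings are studied by Conway et al. (1996) and Fickus et al. (2018). Bukh & Cox (2020) analyze them through the kernel of the Gram matrix, which also appears in our proof. The counting step in Theorem 5(b) follows the sign-rank argument of Alon et al. (1985).

## 6. Examples

### 6.1. The Original Weights on a Binary Tree

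Take the complete binary tree of height two. The weights proposed by Zhou et al. are $K_{ii}=3$ at the two upper nodes, $K_{ii}=1$ at the four leaves, and $K_{ij}=\alpha$ between parent and child. Then $\rho=\alpha\sqrt{2/3}$. For $\rho\ge1$, the approximation threshold on spanning data is exactly
$$\gamma_0=\tfrac12\big(1+\alpha\sqrt{2/3}\big).\tag{3}$$

To see this, let $\mathbf U$ have one nonzero row, with entries $\pm1/\sqrt6$ at the upper nodes and $\pm1/2$ in each family of leaves. Then $\Omega(\mathbf U)=1+\rho$. For any upper vectors, $\Omega$ is an even convex function of each leaf shift, so zero leaf shifts are optimal. The same argument then applies to the upper shift. Hence $F_0(\mathbf U)=1+\rho$.

Now append a copy of the row with the leaf entries negated. Every penalized off-diagonal inner product vanishes, so $F_\infty(\mathbf U)\le2$. Theorem 5(a) gives the matching upper bound in (3).

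### 6.2. A Single Penalized Path

In any tree of height $h\ge2$, fix a path $\mathcal A^+(i)$ with $h$ nodes. Let $\mathbf K^{\alpha,\kappa}$ have diagonal entries $1$ on the path and $\kappa>0$ off it, entries $\alpha$ between distinct path nodes, and zeros elsewhere. Then $\rho=\alpha(h-1)$. The optimal coherence of $h$ lines in $\mathbb R^k$ is
$$\mu(h,k)=\min_{\text{unit }\mathbf v_1,\dots,\mathbf v_h\in\mathbb R^k}\ \max_{i\ne j}|\mathbf v_i^T\mathbf v_j|.$$

**Theorem 6.** *For $0\le r\le h-2$, we have $\gamma_r(\mathbf K^{\alpha,\kappa})=1$ if and only if $\alpha\le\mu(h,h-r-1)$.*

By Theorem 1, training is polynomial up to this value of $\alpha$ and NP-hard above it. Table 1 uses the known optimal packings of six lines (Conway et al., 1996; Fickus et al., 2018). Only its first entry is within the convex range.

*Table 1.* Largest tractable penalty on a path of six nodes, assuming P ≠ NP.

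| Spare dimensions $r$ | 0 | 1 | 2 | 3 | 4 | ≥ 5 |
|---|---|---|---|---|---|---|
| Largest $\alpha$ | $1/5$ | $1/3$ | $1/\sqrt5$ | $\sqrt3/2$ | $1$ | no limit |

## 7. Conclusions

We characterized the approximation threshold of orthogonal transfer for every fixed tree, weight matrix and codimension of the data. Unless P = NP, the comparison matrix condition is exactly the boundary of tractability for spanning data. It is unnecessary with $h-1$ spare dimensions.

These are worst-case statements about the training objective. The hard instances use a large $C$ and unnormalized features, and we make no claim about test error. Whether weights beyond the convex range improve accuracy remains open, and Algorithm 1 makes it possible to examine this question at the global optimum.

## Appendix. Proofs

### A. Proof of Theorem 1(b)

The following lemma is essentially due to Brieden (2002). We include a proof of the form that we need.

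**Lemma 7.** *Fix $0<\eta<1$. Given a bounded polytope $P=\{\mathbf v\in\mathbb R^p:\mathbf a^T\mathbf v\le1\ \text{for all }\mathbf a\in A\}$, with $A$ a finite set of rational vectors, it is NP-hard to distinguish between:*

- *YES: $P$ contains a unit vector.*
- *NO: every vector in $P$ has norm at most $\eta$.*

*Proof.* For every rational $0<\theta<1$ there is an alphabet $\Sigma$ for which the following is NP-hard (Arora et al., 1998; Raz, 1998). Given $L$ constraints, each on two distinct $\Sigma$-valued variables, decide whether all can be satisfied or at most $\theta L$ can.

For each variable $s$, introduce $\beta_{s,c}\ge0$ with $\sum_{c\in\Sigma}\beta_{s,c}\le1$. For each constraint $e$ on $(s,s')$ and each accepted pair $(c,c')$, introduce
$$0\le q_{e,c,c'}\le\min\{\beta_{s,c},\beta_{s',c'}\}.$$
A satisfying assignment gives a point with $\|\mathbf q\|^2=L$. In the other case, rounding the variables independently shows that $\|\mathbf q\|^2\le\sum\beta_{s,c}\beta_{s',c'}\le\theta L$.

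Divide $\mathbf q$ by $\lfloor\sqrt L\rfloor$ and scale $\boldsymbol\beta$ so that its norm is always at most $\theta$. The polytope contains $0$, so its diameter is at least $1$ in the first case. It is at most $6\sqrt\theta$ in the second. The point with unscaled coordinates $\beta=1/(2|\Sigma|)$ and $q=1/(4|\Sigma|)$ satisfies all inequalities strictly. Move it to the origin, dilate by $2$, and take $12\sqrt\theta\le\eta$. ∎

By (F1), we can fix an invertible rational $\mathbf U\in\mathbb R^{m\times m}$ with $F_r(\mathbf U)>cF_\infty(\mathbf U)$. Let $\mathbf U^*\sim\mathbf U$ and $\mathbf Z^*=(z_{li})\in\mathbb R^{m\times m}$ attain $F_\infty(\mathbf U)$. Fix an integer $R\ge1$ bounding the distances between columns of $[\mathbf U^*;\mathbf Z^*]$. Let $\eta>0$ be a small rational constant, and let $P$ be as in Lemma 7. Constants in $O(\cdot)$ will not depend on $\eta$ or $P$.

The feature space is $\mathbb R^m\oplus(\mathbb R^p)^m\oplus\mathbb R^r$. We call its parts block $0$, blocks $1,\dots,m$, and the spare block. For $\mathbf v\in P$ with $\|\mathbf v\|\le1$, define the *planted classifier* $\mathbf W^{\mathbf v}$ by
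$$\mathbf w_i=(\mathbf u_i^*,\ z_{1i}\mathbf v,\ \dots,\ z_{mi}\mathbf v,\ 0).$$
If $\|\mathbf v\|=1$, it has the Gram matrix of $[\mathbf U^*;\mathbf Z^*]$, so $\Omega(\mathbf W^{\mathbf v})=F_\infty(\mathbf U)$.

**Test vectors.** For each ordered pair of siblings $(i,j)$, put $\mathbf f=(\mathbf u_i-\mathbf u_j)/\|\mathbf u_i-\mathbf u_j\|^2$. The pair has the following test vectors $\mathbf b$, whose unspecified blocks are zero.

1. Block $0$ equals $\mathbf f\pm\boldsymbol\nu/\eta$, for each $\boldsymbol\nu$ in a fixed rational basis of $\mathbf f^\perp$.
2. Block $0$ equals $2\mathbf f$ and block $l$ equals $-\mathbf a/R$, for each $\mathbf a\in A$ and each $l$ with $z_{li}\ge z_{lj}$.

Every planted classifier satisfies $(\mathbf w_i-\mathbf w_j)^T\mathbf b\ge1$. Indeed, the left side is $1$ for the first type. For the second type it is $2-(z_{li}-z_{lj})\mathbf a^T\mathbf v/R\ge1$.

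**Examples.** Choose leaves $\ell_i\in\mathcal D^+(i)$ and $\ell_j\in\mathcal D^+(j)$. Let $\boldsymbol\pi$ be the indicator vector of $\mathcal A^+(\ell_i)\cup\mathcal A^+(\ell_j)$. Let $\mathbf x^0$ equal $\mathbf U^{-T}\boldsymbol\pi$ in block $0$ and vanish elsewhere. For each test vector $\mathbf b$ of $(i,j)$, take an integer $\Lambda\ge1+R\|\mathbf b\|$ and include the examples
$$(\Lambda\mathbf x^0+\mathbf b,\ \ell_i),\qquad(\Lambda\mathbf x^0-\mathbf b,\ \ell_j).\tag{4}$$
Set $C=N\lceil F_r(\mathbf U)\rceil/\eta$. The construction takes polynomial time.

The span of the examples contains every test vector. Those of the first type span block $0$. Since $P$ is bounded, $A$ spans $\mathbb R^p$, so those of the second type then give blocks $1,\dots,m$. Hence there are exactly $r$ spare dimensions.

**Completeness.** For a planted classifier and any siblings $a,a'$, we have $(\mathbf w_a-\mathbf w_{a'})^T\mathbf x^0=\pi_a-\pi_{a'}$. Among the comparisons required by (4), this is $0$ when $\{a,a'\}=\{i,j\}$ and $1$ otherwise. In the first case the margin is $(\mathbf w_i-\mathbf w_j)^T\mathbf b\ge1$. In the second it is at least $\Lambda-R\|\mathbf b\|\ge1$.

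So every planted classifier has zero loss, including the one with $\mathbf v=0$. In the YES case, $J^\star\le F_\infty(\mathbf U)$.

**Soundness.** Consider the NO case and any $\mathbf W$ with $J(\mathbf W)\le F_r(\mathbf U)$. Its columns have norm $O(1)$, and every $\xi_k\le\eta$. Adding the comparisons of $i$ and $j$ for the two examples in (4) gives
$$(\mathbf w_i-\mathbf w_j)^T\mathbf b\ge1-\eta.$$
Let $\boldsymbol\delta^l$ be block $l$ of $\mathbf w_i-\mathbf w_j$, and put $\tau_{ij}=\mathbf f^T\boldsymbol\delta^0$. Note that $\tau_{ij}=\tau_{ji}=O(1)$.

Tests of the first type give $\tau_{ij}\ge1-\eta$ and $|\boldsymbol\nu^T\boldsymbol\delta^0|\le\eta\tau_{ij}$. Hence
$$\boldsymbol\delta^0=\tau_{ij}(\mathbf u_i-\mathbf u_j)+O(\eta).$$
For each $l\ge1$, tests of the second type are present for $(i,j)$ or for $(j,i)$. They place $\boldsymbol\delta^l$ or $-\boldsymbol\delta^l$ in $2R\tau_{ij}P$. Hence $\|\boldsymbol\delta^l\|=O(\eta)$.

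For three siblings $i,j,k$, the cyclic differences sum to zero, so
$$(\tau_{ij}-\tau_{ki})\mathbf u_i+(\tau_{jk}-\tau_{ij})\mathbf u_j+(\tau_{ki}-\tau_{jk})\mathbf u_k=O(\eta).$$
The columns of $\mathbf U$ are linearly independent. Therefore each family $S$ has a number $t_S\ge1$ with $\tau_{ij}=t_S+O(\eta)$ for all distinct $i,j\in S$.

We can now move each column by $O(\eta)$ so that, outside the spare block, the differences in $S$ are exactly $t_S(\mathbf u_i-\mathbf u_j,0,\dots,0)$. This changes $\Omega$ by $O(\eta)$. Next divide the columns in each family $S$ by $t_S$, which increases no term of $\Omega$. The result has the form $[\mathbf V;\mathbf Z]$, where $\mathbf V\sim[\mathbf U;0]$ and $\mathbf Z$ has $r$ rows. By (F3), its regularizer is at least $F_r(\mathbf U)$.

Thus $J^\star\ge F_r(\mathbf U)-O(\eta)$ in the NO case. For small $\eta$ this exceeds $cF_\infty(\mathbf U)$, so a $c$-approximation distinguishes the two cases. ∎

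### B. Proofs of Theorem 2 and Corollary 3

If $\overline{\mathbf K}\succeq0$, convexity gives
$$\Omega(\mathbf U)\le\tfrac12\Omega([\mathbf U;\mathbf Z])+\tfrac12\Omega([\mathbf U;-\mathbf Z])=\Omega([\mathbf U;\mathbf Z]).\tag{5}$$
So $\gamma_0=1$, and projecting any minimizer of (1) onto the span of the data gives another minimizer.

Now suppose that $\overline{\mathbf K}\not\succeq0$. This matrix is block diagonal over disjoint subtrees. Hence there is a node $b$ whose principal submatrix on $V=\mathcal D^+(b)$ is not positive semidefinite. Take a deepest such node, and call the submatrix $\mathbf B$. The submatrix on $\mathcal D(b)$ is then positive semidefinite. Call distinct nodes *adjacent* if $K_{ij}>0$.

We first construct a configuration at which $\Omega$ has negative curvature and no shift below $b$ helps.

**Lemma 8.** *There are signs $s_i\in\{\pm1\}$, $i\in V$, and a matrix $\mathbf X\in\mathbb R^{m\times V}$ such that adjacent columns of $\mathbf X$ have negative inner product, and every row $\mathbf x$ of $\mathbf X$ satisfies*
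$$L_S(\mathbf x):=\sum_{i\in S}s_i(\mathbf B\mathbf x)_i=0\quad\text{for every family }S\subseteq\mathcal D(b).$$

*Proof.* Define $I\subseteq V$ from the leaves upward: a node belongs to $I$ if and only if it has no adjacent descendant in $I$. No two nodes of $I$ are adjacent.

By induction from the leaves, we choose for each $p\in V$ the signs on $\mathcal D(p)$ so that:

- (i) the functionals $L_S$, $S\subseteq\mathcal D(p)$, are linearly independent on the vectors supported in $I\cap\mathcal D(p)$;
- (ii) they all vanish at some $\mathbf x^p\ge0$ whose support is exactly $I\cap\mathcal D^+(p)$.

Property (ii) implies that $c_p:=(\mathbf B\mathbf x^p)_p\ne0$. Indeed, if $p\in I$ then $c_p=K_{pp}x^p_p>0$. Otherwise $p$ has an adjacent descendant in $I$, and $c_p<0$.

For a leaf, take the coordinate vector $\mathbf x^p=\mathbf e_p$. Otherwise, let $S$ be the family of children of $p$. Since $|S|\ge2$, we can choose its signs so that the numbers $s_ic_i$ are not all of one sign. Then choose $t_i>0$ with $\sum_{i\in S}t_is_ic_i=0$.

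Different child subtrees do not interact in $\mathbf B$. Hence $\mathbf x=\sum_{i\in S}t_i\mathbf x^i$ is annihilated by $L_S$ and by all the lower functionals. The lower functionals are independent by induction. They vanish at each $\mathbf x^i$, whereas $L_S(\mathbf x^i)=s_ic_i\ne0$. This proves (i).

If $p\notin I$, take $\mathbf x^p=\mathbf x$. If $p\in I$, use (i) to find $\mathbf y$ supported in $I\cap\mathcal D(p)$ such that all these functionals vanish at $\mathbf e_p+\mathbf y$. Take $\mathbf x^p=\mathbf x+\epsilon(\mathbf e_p+\mathbf y)$ with $\epsilon>0$ small. This proves (ii).

Finally, set $s_b=1$ and let $\mathcal N$ be the common kernel of all the $L_S$. By (i) for $p=b$, arbitrary values on $V\setminus I$ extend to a vector in $\mathcal N$. So there is a matrix with at most $m-1$ rows, all in $\mathcal N$, whose columns outside $I$ have pairwise negative inner products: take these columns to be the vertices of a centered regular simplex. There is also $\mathbf y\in\mathcal N$ equal to $-1$ outside $I$.

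Append the row $\epsilon\mathbf y+T\mathbf x^b$. It adds $\epsilon^2$ to each inner product between columns outside $I$. It adds $-\epsilon(\epsilon y_j+Tx^b_j)$ to the inner product of $i\notin I$ with $j\in I$. Choose $\epsilon>0$ small and then $T$ large, and pad with zero rows. ∎

Let $\Omega_V$ be the regularizer restricted to $V$. For $\mathbf W\in\mathbb R^{m\times V}$, let $\Phi(\mathbf W)$ be the minimum of $\Omega_V$ over shifts of the families in $\mathcal D(b)$. Define $\Phi_\infty$ in the same way, but also allow $m$ extra rows. Then $\Phi_\infty\le\Phi$, and $\Phi_\infty$ is convex as in (F2).

**The function $\Phi$ is not convex.** Put $\boldsymbol\Sigma=\operatorname{diag}(s_i)$, $\mathbf W_0=\mathbf X\boldsymbol\Sigma$ and $\mathbf M=\boldsymbol\Sigma\mathbf B\boldsymbol\Sigma$. Near $\mathbf W_0$, the inner product of adjacent columns $i,j$ has sign $-s_is_j$, so
$$\Omega_V(\mathbf W)=\tfrac12\operatorname{tr}(\mathbf W\mathbf M\mathbf W^T).$$
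The gradient at $\mathbf W_0$ is $\mathbf X\mathbf B\boldsymbol\Sigma$. By Lemma 8, its columns sum to zero over each family in $\mathcal D(b)$. Thus $\mathbf W_0$ is stationary with respect to these shifts.

With $\mathbf w_b$ fixed, $\Omega_V$ is convex in the remaining columns, by the choice of $b$ and the convexity of each term $|\mathbf w_b^T\mathbf w_j|$. Therefore $\Phi(\mathbf W_0)=\Omega_V(\mathbf W_0)$. Since $\mathbf M\not\succeq0$, there is an arbitrarily small $\boldsymbol\Delta$ with $\operatorname{tr}(\boldsymbol\Delta\mathbf M\boldsymbol\Delta^T)<0$. For it,
$$\Phi(\mathbf W_0+\boldsymbol\Delta)+\Phi(\mathbf W_0-\boldsymbol\Delta)\le2\Omega_V(\mathbf W_0)+\operatorname{tr}(\boldsymbol\Delta\mathbf M\boldsymbol\Delta^T)<2\Phi(\mathbf W_0).$$

**Shifting the family of $b$ does not close the gap.** Since $\Phi$ is not convex, some $\mathbf W$ has $\Phi_\infty(\mathbf W)<\Phi(\mathbf W)$. Let $\mathbf g$ be a subgradient of $\Phi_\infty$ at $\mathbf W$ with respect to $\mathbf w_b$, and put $\kappa=\sum_{j\in\mathcal S(b)}K_{jj}>0$. Let $\mathbf U$ equal $\mathbf W$ on $V$, equal $-\mathbf g/\kappa$ on $\mathcal S(b)$, and vanish elsewhere. Then
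$$F_\infty(\mathbf U)\le\Phi_\infty(\mathbf W)+\frac{\|\mathbf g\|^2}{2\kappa}.\tag{6}$$
Let $\mathbf t$ be the shift of the family of $b$ in a minimizer for $F_0(\mathbf U)$. Dropping nonnegative terms gives
$$F_0(\mathbf U)\ge\Phi(\mathbf W+\mathbf t\mathbf e_b^T)+\frac\kappa2\Big\|\mathbf t-\frac{\mathbf g}\kappa\Big\|^2\ge\Phi_\infty(\mathbf W)+\frac{\|\mathbf g\|^2}{2\kappa}+\frac\kappa2\|\mathbf t\|^2.$$
If $\mathbf t\ne0$, the last expression exceeds the bound in (6). If $\mathbf t=0$, the second inequality is strict. In both cases $F_0(\mathbf U)>F_\infty(\mathbf U)$. Hence $\gamma_0>1$, which proves Theorem 2.

For Corollary 3, apply the construction of Appendix A with $r=0$, $c=1$ and $P=[-\eta,\eta]$, and let $\mathbf U$ now denote the matrix chosen there. Append $m$ zero features to the data. By soundness, every classifier in the span of the data costs at least $F_0(\mathbf U)-O(\eta)$. The planted classifier with $\mathbf v=0$ and with $\mathbf Z^*$ in the new coordinates costs $F_\infty(\mathbf U)$, which is smaller for small $\eta$. ∎

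### C. Proofs of Theorems 4(b) and 5

**Upper bounds.** Split $\Omega=\Omega^{\rm diag}+\Omega^{\rm off}$ into its terms with $i=j$ and with $i\ne j$. The definition of $\rho$ gives
$$\Omega^{\rm off}(\mathbf W)\le\tfrac12\textstyle\sum_{i\ne j}K_{ij}\|\mathbf w_i\|\|\mathbf w_j\|\le\rho\,\Omega^{\rm diag}(\mathbf W).\tag{7}$$
The regularizer $\Omega'=\Omega^{\rm diag}+\Omega^{\rm off}/\rho$ has a positive semidefinite comparison matrix, and $\Omega'\le\Omega$. By (7),
$$\tfrac{1+\rho}2\,\Omega'-\Omega=\tfrac{\rho-1}2\big(\Omega^{\rm diag}-\Omega^{\rm off}/\rho\big)\ge0.$$
Applying (5) to $\Omega'$ yields $\Omega(\mathbf U)\le\frac{1+\rho}2\,\Omega([\mathbf U;\mathbf Z])$. So $\gamma_0\le(1+\rho)/2$, and Section 6.1 shows that equality occurs.

For $r\ge1$, let $\mathbf R\in\mathbb R^{r\times m}$ have independent $N(0,1/r)$ entries. The variable $(\mathbf R\mathbf z_i)^T(\mathbf R\mathbf z_j)$ has mean $\mathbf z_i^T\mathbf z_j$ and variance at most $2\|\mathbf z_i\|^2\|\mathbf z_j\|^2/r$. Diagonal terms are preserved in expectation, so (7) gives
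$$\mathbb E\,\Omega([\mathbf U;\mathbf R\mathbf Z])\le\Omega([\mathbf U;\mathbf Z])+\rho\sqrt{2/r}\ \Omega^{\rm diag}(\mathbf Z).$$
Since $\Omega^{\rm diag}(\mathbf Z)\le\Omega([\mathbf U;\mathbf Z])$, this proves Theorem 5(a).

**Suppressing shifts.** Both remaining lower bounds use $\mathbf K^{\alpha,\kappa}$. If $\mathbf U\ne0$ vanishes off the path, then
$$\liminf_{\kappa\to\infty}\gamma_r(\mathbf K^{\alpha,\kappa})\ge\frac{\min_{\mathbf Z\in\mathbb R^{r\times m}}\Omega([\mathbf U;\mathbf Z])}{\min_{\mathbf Z\in\mathbb R^{m\times m}}\Omega([\mathbf U;\mathbf Z])}.\tag{8}$$
The right side does not depend on $\kappa$, and its denominator is at least $F_\infty(\mathbf U)$. A minimizer for $F_r(\mathbf U)$ costs at most $\Omega(\mathbf U)$, which is also independent of $\kappa$. Every family contains a node off the path, so all shifts in this minimizer have norm $O(\kappa^{-1/2})$. The terms on the path then contribute at least the numerator minus $O(\kappa^{-1/2})$. This proves (8).

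**Theorem 4(b).** Let all path columns of $\mathbf U$ equal one unit vector. Choose $\mathbf Z$ with Gram matrix $h\mathbf I-\mathbf 1\mathbf 1^T$ on the path. This shows that the denominator in (8) is at most $h^2/2$.

For $r=h-2$, the $h$ path columns of $[\mathbf U;\mathbf Z]$ have norm at least $1$ and span at most $h-1$ dimensions. Their normalized Gram matrix is singular, so it is not strictly diagonally dominant. Some row therefore has off-diagonal absolute sum at least $1$, and the numerator is at least $\alpha$. The resulting bound $2\alpha/h^2$ tends to infinity with $\alpha$.

**Theorem 5(b).** Let $h=c(r+1)$, where $c$ is a large absolute integer, and let $L=\binom h2\ge h^2/4$. Warren (1968) showed that $L$ quadratic polynomials in $\ell\le L$ real variables realize at most $(8eL/\ell)^\ell$ sign vectors in $\{\pm1\}^L$. Taking $\ell=h(r+1)$, the inner products of $h$ vectors in $\mathbb R^{r+1}$ realize at most $(4ec)^{h^2/c}$ such sign vectors.

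Let $\mathbf S$ be a random symmetric $h\times h$ matrix with zero diagonal and independent uniform signs above it. By Hoeffding's inequality, a fixed sign vector agrees with $\mathbf S$ on fewer than $L/4$ pairs with probability at most $e^{-L/8}\le e^{-h^2/32}$. Also, $\|\mathbf S\|\le3\sqrt h$ with probability tending to one as $h\to\infty$ (Füredi & Komlós, 1981).

For large $c$, a union bound gives an $\mathbf S$ with $\|\mathbf S\|\le3\sqrt h$ that agrees with every realizable sign vector on at least $L/4$ pairs. Passing to limits, any $\mathbf z_1,\dots,\mathbf z_h\in\mathbb R^r$ satisfy $S_{ij}\mathbf z_i^T\mathbf z_j\ge0$ for at least $L/4$ pairs.

Take $\alpha=\rho/(h-1)$, and let the path columns of $\mathbf U$ have Gram matrix $\mathbf I+\mathbf S/(3\sqrt h)$. The numerator in (8) is at least
$$\alpha\cdot\frac L4\cdot\frac1{3\sqrt h}=\frac{\rho\sqrt h}{24}.$$
Choosing $\mathbf Z$ with Gram matrix $\mathbf I-\mathbf S/(3\sqrt h)$ on the path bounds the denominator by $h$. Hence $\sup\gamma_r\ge\rho/\big(24\sqrt{c(r+1)}\big)$. Together with $\gamma_r\ge1$ and part (a), this completes the proof. ∎

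### D. Proof of Theorem 6

Write $\mu=\mu(h,h-r-1)$, which is positive. Let $\mathcal B$ be the set of symmetric $h\times h$ matrices with unit diagonal and off-diagonal entries in $[-\alpha,\alpha]$. If the path columns have Gram matrix $\mathbf G$, their contribution to $\Omega$ is $\frac12\max_{\mathbf M\in\mathcal B}\operatorname{tr}(\mathbf M\mathbf G)$.

**The case $\alpha\le\mu$.** First let $\alpha<\mu$. Fix any $\mathbf U$, and let $\boldsymbol\Gamma$ be the Gram matrix of its path columns. An optimal $\mathbf Z$ in (2) vanishes off the path. Its Gram matrix $\mathbf E$ on the path minimizes $\max_{\mathbf M\in\mathcal B}\operatorname{tr}(\mathbf M(\boldsymbol\Gamma+\mathbf E))$ over $\mathbf E\succeq0$.

The optimality condition for this convex problem gives a subgradient $\mathbf M\in\mathcal B$ with $\mathbf M\succeq0$ and $\mathbf M\mathbf E=0$. Now $\mathbf M$ is the Gram matrix of $h$ unit vectors of coherence less than $\mu$, so its rank is at least $h-r$. Thus $\operatorname{rank}\mathbf E\le r$, and $r$ rows suffice for $\mathbf Z$. Hence $\gamma_r=1$.

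Increasing the weight from $\alpha'<\mu$ to $\mu$ multiplies $\Omega$ by a factor between $1$ and $\mu/\alpha'$. Letting $\alpha'\to\mu$ settles the case $\alpha=\mu$.

**The case $\alpha>\mu$.** Let $\mathbf M$ be the Gram matrix of an optimal packing, and let $\mathbf Q$ be the orthogonal projector onto its kernel. Then $\operatorname{rank}\mathbf Q\ge r+1$, and $|M_{ij}|<\alpha$ for $i\ne j$.

Let the path columns of $\mathbf U$ be the columns of $\mathbf I-\mathbf Q$. Give each sibling of a path node $i$ the column $-\mathbf M\mathbf e_i/(\kappa|\mathcal S(i)|)$. Set the remaining columns to zero, and pad to $m$ rows. Define the nonnegative quadratic form
$$q(\mathbf W)=\tfrac12\operatorname{tr}\big(\mathbf W(\mathbf M\oplus\kappa\mathbf I)\mathbf W^T\big)\le\Omega(\mathbf W),$$
where $\mathbf M$ acts on the path and $\kappa\mathbf I$ acts off it.

Since $(\mathbf I-\mathbf Q)\mathbf M=\mathbf M$, the columns of $\nabla q(\mathbf U)$ sum to zero over every family. So for all $\mathbf U'\sim\mathbf U$ and all $\mathbf Z$,
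$$\Omega([\mathbf U';\mathbf Z])\ge q(\mathbf U')+q(\mathbf Z)=q(\mathbf U)+q(\mathbf U'-\mathbf U)+q(\mathbf Z)\ge q(\mathbf U).\tag{9}$$
Take $\mathbf U'=\mathbf U$, and let $\mathbf Z$ equal $\mathbf Q$ on the path and vanish elsewhere. The path columns are then orthonormal and equality holds. Hence $F_\infty(\mathbf U)=q(\mathbf U)$.

Now consider any $(\mathbf U',\mathbf Z)$ attaining equality in (9), and let $\mathbf E$ be the Gram matrix of the path columns of $\mathbf Z$.

- Since $q(\mathbf U'-\mathbf U)=0$ and every family contains a node off the path, $\mathbf U'=\mathbf U$.
- Since $q(\mathbf Z)=0$, we have $\mathbf E\mathbf M=0$.
- Since $|M_{ij}|<\alpha$, equality in the first inequality of (9) forces the path columns to be pairwise orthogonal. So $\mathbf I-\mathbf Q+\mathbf E$ is diagonal.

Thus $\mathbf E-\mathbf Q$ is diagonal and $(\mathbf E-\mathbf Q)\mathbf M=0$. As $\mathbf M$ has unit diagonal, $\mathbf E=\mathbf Q$. Therefore $\mathbf Z$ has rank at least $r+1$. By (F1), $F_r(\mathbf U)>F_\infty(\mathbf U)$, and so $\gamma_r>1$. ∎
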